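\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\DT}{\mathcal D_T}
\newcommand{\eps}{\varepsilon}
\newcommand{\ec}{\varepsilon_{\mathrm c}}
\newcommand{\sE}{\mathsf E}
\newcommand{\sS}{\mathsf S}
\newcommand{\sN}{\mathsf N}
\newcommand{\sG}{\mathsf G}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Critical Ridge for Minimax Optimality of Shampoo\\ in Nonstationary Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
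\maketitle

\begin{abstract}
Sarkar, Mandal and Wells proved that Matrix--Shampoo tracks a drifting minimizer at the minimax rate, using a ridge $\eps$ that diverges with the horizon when the drift is sublinear. We show that the same algorithm is minimax optimal with a fixed ridge of order $\ec=\sqrt{L/\mu}\,\sigma^2+L^2D^2$, provided its second-moment memory is long enough. Here $\mu$ and $L$ are the curvature bounds, $\sigma$ is the noise level and $D$ is the diameter. This threshold is sharp. Below a constant multiple of $\ec$, every choice of stepsize and memory parameters can fail to approach even a stationary minimizer in a Frobenius ball. The failure is caused by the Frobenius projection. If the projection is taken in Shampoo's own metric, the minimax rate holds for every $\eps>0$, up to an explicit factor that stays bounded as $\eps\to0$. For square matrices, we prove that the dependence of this factor on the ridge and the dimension is optimal.
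\end{abstract}

\section{Introduction}

Let $\Theta\subset\R^d$ be compact and convex. A learner sees one stochastic gradient per round and must follow the moving target
\begin{equation}\tag{Opt}
\theta_t^\star\in\argmin_{\theta\in\Theta}F_t(\theta),\qquad F_t(\theta)=\E_{X\sim\Pi_t}[g(\theta,X)].
\end{equation}
When $\theta$ is a matrix, Shampoo \cite{GKS} multiplies the gradient on both sides by inverse roots of second-moment matrices, each regularized by a ridge $\eps$.

For $\mu$-strongly convex objectives with $\sum_t\norm{\theta_{t+1}^\star-\theta_t^\star}^2\le\DT$, Sarkar, Mandal and Wells \cite{SMW} identified the minimax order of the average squared tracking error as
\[
r_T^\star:=\frac{\sigma^{4/3}\DT^{1/3}}{\mu^{4/3}T^{1/3}},
\]
and showed that tuned Matrix--Shampoo attains it. Their analysis compares the preconditioner with the identity, at the price of an error floor of order $((LD)^6+\sigma^6)/(\mu^2\eps^2)$. Their ridge must therefore grow like $(T/\DT)^{1/6}$, and, as they point out, the method then approaches momentum SGD. This leaves a first question: \textit{what is the smallest ridge with which Matrix--Shampoo is minimax optimal?}

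Practical implementations use very small ridges, for which the preconditioner is far from a multiple of the identity. Hence a second question: \textit{can Shampoo track at the optimal rate uniformly as $\eps\to0$, and at what cost?}

\subsection{Our Contributions}

\begin{enumerate}
\item \textbf{Finite-time tracking with a fixed ridge.}
For the algorithm and problem class of \cite{SMW}, Theorem~\ref{thm:track} replaces the floor above by one of order $(1-\beta_2)^2\sigma^6/(\mu^2\eps^2)$, where $\beta_2$ is the second-moment parameter. Explicit dependence on $\beta_2$ is listed as future work in \cite{SMW}. The admissible stepsize also grows by a factor of order $\kappa:=L/\mu$.

\item \textbf{A critical ridge.}
Theorem~\ref{thm:track} needs a ridge of order at least
\[
\ec:=\sqrt\kappa\,\sigma^2+L^2D^2 .
\]
Theorem~\ref{thm:trap} shows that both terms are necessary. With a smaller ridge, every tuning can be held at squared distance at least $D^2/\kappa$ from a fixed minimizer forever.

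\item \textbf{The smallest minimax-optimal ridge.}
Theorem~\ref{thm:minimax} shows that a ridge of order $\ec+(1-\beta_2)\sigma^3/(\mu\sqrt{r_T^\star})$ is sufficient for minimax optimality on every domain. It is also necessary on Frobenius balls of $m\times n$ matrices when $m,n\ge3$ and $\kappa\ge128$.

\item \textbf{Every ridge under metric projection.}
After changing only the projection, Theorems~\ref{thm:metric} and~\ref{thm:price} give the rate $\Lambda_\eps r_T^\star$ for all $\eps>0$, with $\sup_\eps\Lambda_\eps<\infty$. For $n\times n$ matrices and dominant noise, $\Lambda_\eps$ ranges between order $1$ and order $n^{1/3}$, and a lower bound matches this dependence.
\end{enumerate}

\subsection{Related Work}

The closest work is \cite{SMW}, from which we take the model, the algorithm and the information-theoretic lower bound. We also use its treatment of momentum by summation by parts and by a signal--noise split; see \cite{AMMC} for a related decomposition. Tracking bounds are available for SGD \cite{CDH} and for Adam \cite{SSHW,ZJG}. The bounds of \cite{ZJG} hold in expectation under a per-step drift condition, use a metric projection, and depend explicitly on $\beta_2$. For Shampoo, other recent analyses concern stationary nonconvex problems \cite{LDL}, static regret \cite{JMMM} and discounted regret \cite{NA}. We know of no minimax tracking guarantee for Shampoo beyond \cite{SMW}.

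Two of the mechanisms below are known qualitatively. A fixed $\beta_2$ biases Adam-type methods \cite{RKK,MO,DDJW}, and \cite{DDJW} ties this bias to asymmetric noise, which our lower bound in Theorem~\ref{thm:minimax} also uses. A scaled gradient step followed by a Euclidean projection need not be a descent step \cite{GB}. Our contribution on this point is to locate the ridge at which Shampoo's own preconditioner causes failure, for all tunings at once.

Comparing the preconditioner with its previous value is a standard device \cite{ZRSKK}. Metric projection and the telescoping of trace square roots come from AdaGrad \cite{DHS}. Reductions of a two-sided preconditioner to one-sided quantities appear in \cite{GKS,LDL,JMMM}.

\section{Preliminaries}

We identify $W\in\R^{m\times n}$ with $\theta=\operatorname{vec}(W)\in\R^d$, where $d=mn$, so that $\norm\cdot$ is both the Euclidean and the Frobenius norm. The matrix units are $E_{ij}$. For $M\succ0$, put $\norm x_M^2=\ip x{Mx}$ and let $\Pi_\Theta^M$ be the projection in this norm; $\Pi_\Theta$ is the Euclidean projection. The letters $C,c$ denote universal positive constants. Unless stated otherwise, $\lesssim$, $\gtrsim$ and $\asymp$ hide factors depending only on the confidence level $\delta$ and on an upper bound $\bar\beta_1<1$ for the momentum parameter. The bias-corrected exponential moving average (EMA) is
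\[
(K_\rho x)_t:=\sum_{s=1}^t\frac{(1-\rho)\rho^{t-s}}{1-\rho^t}\,x_s,\qquad (K_\rho x)_0:=0,\qquad 0\le\rho<1 .
\]

\subsection{Problem Setup}

The set $\Theta$ has diameter $D$ and nonempty interior. The following assumptions are those of \cite{SMW}.

\begin{assumption}[Predictability]\label{a:pred}
The samples $X_t$ are adapted to a filtration $(\F_t)$, and $\Pi_t$ is the conditional law of $X_t$ given $\F_{t-1}$. The iterate $\theta_t$ and the minimizer $\theta_t^\star\in\operatorname{int}\Theta$ are $\F_{t-1}$-measurable. The observed gradient is $g_t=\operatorname{vec}(\sG_t)=\nabla F_t(\theta_t)+\xi_t$, with $\E[\xi_t\mid\F_{t-1}]=0$.
\end{assumption}

\begin{assumption}[Lipschitz continuity and strong monotonicity]\label{a:curv}
On $\Theta$, each $\nabla F_t$ is $L$-Lipschitz and $\mu$-strongly monotone, with $0<\mu\le L$.
\end{assumption}

\begin{assumption}[Conditional sub-Gaussian noise]\label{a:noise}
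$\E[\exp(\norm{\xi_t}^2/\sigma^2)\mid\F_{t-1}]\le2$ for every $t$.
\end{assumption}

Let $\mathcal M_T$ be the class of problems that satisfy these assumptions and $\sum_{t\le T}\norm{\theta^\star_{t+1}-\theta^\star_t}^2\le\DT$ almost surely.

\paragraph{Matrix--Shampoo.}
Given $\theta_1\in\Theta$, $\beta_1,\beta_2\in[0,1)$ and $\eps,\alpha>0$, put $\eta=\sqrt\eps\,\alpha$ and
\begin{gather*}
\nu_t=(K_{\beta_1}g)_t,\qquad L_t=\eps I_m+(K_{\beta_2}\sG\sG^{\mathsf T})_t,\qquad R_t=\eps I_n+(K_{\beta_2}\sG^{\mathsf T}\sG)_t,\\
M_t=R_t^{1/4}\otimes L_t^{1/4},\qquad Q_t=\sqrt\eps\,M_t^{-1}.
\end{gather*}
Algorithm~1 of \cite{SMW} is the iteration
\begin{equation}\label{eq:F}
\theta_{t+1}=\Pi_\Theta(\theta_t-\alpha Q_t\nu_t).
\end{equation}

For a procedure $\mathcal A$, define the average error and the worst-case tracking radius by
\[
\mathcal E_T:=\frac1T\sum_{t=1}^T\norm{\theta_t-\theta_t^\star}^2,\qquad
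\mathfrak R_{T,\delta}(\mathcal A):=\inf\Big\{q\ge0:\sup_{P\in\mathcal M_T}\Pp_P(\mathcal E_T>q)\le\delta\Big\}.
\]
In asymptotic statements $\Theta,\mu,L,\sigma,\delta,\bar\beta_1$ are fixed. We use the following lower bound \cite[Theorem~2]{SMW}. If $\delta<1/2$ and
\begin{equation}\label{eq:regime}
T^{-1/2}=o(\DT),\qquad \DT=o(T),
\end{equation}
then for all large $T$ every causal procedure satisfies
\begin{equation}\label{eq:smw}
\mathfrak R_{T,\delta}(\mathcal A)\ge c\,r_T^\star .
\end{equation}

\section{Main Results}

We begin with a finite-horizon bound. Put $\chi:=(1-\beta_2)/(1-\beta_1)$ and $\ell:=\log(8/\delta)$.

\begin{theorem}[High-probability average tracking with a fixed ridge]\label{thm:track}
There is a universal constant $C_0\ge1$ with the following property. Let $\delta\in(0,1)$ and
\[
\eps\ge C_0(1+\chi)\ec,\qquad 0<\alpha\le\frac{1-\beta_1}{64L}.
\]
For every $P\in\mathcal M_T$, with probability at least $1-\delta$, the iterates \eqref{eq:F} satisfy
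\begin{equation}\label{eq:track}
\mathcal E_T\le C\Bigg\{
\underbrace{\frac{\norm{\theta_1-\theta_1^\star}^2}{\mu\alpha T}}_{\text{initialization}}
+\underbrace{\frac{\DT}{\mu^2\alpha^2T}}_{\text{drift}}
+\underbrace{\frac{\alpha\sigma^2}{\mu}}_{\text{noise}}
+\underbrace{\frac{\chi^2\sigma^6\ell^3}{\mu^2\eps^2}}_{\text{memory bias}}
+\underbrace{\frac{(LD+\sigma)^2\ell^3}{(1-\beta_1)^2\mu^2T}}_{\text{transient}}\Bigg\}.
\end{equation}
\end{theorem}

The memory bias vanishes as $\beta_2\to1$ with $\eps$ fixed. It is governed by the increments $Q_t-Q_{t-1}$, whereas the floor in \cite{SMW} is governed by $Q_t-I$. For bounded $\chi$, the ridge condition loses nothing relative to \cite{SMW}: when it fails, the floor in that paper is already at least of order $D^2$. The next theorem shows that the condition reflects the behavior of the algorithm.

\begin{theorem}[Failure below the critical ridge]\label{thm:trap}
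There is a universal constant $c_0\in(0,1)$ with the following property. Let $\Theta$ be a Frobenius ball, $m,n\ge3$, $\kappa\ge128$ and $0<\eps\le c_0\ec$. For every $\theta_1,\alpha,\beta_1,\beta_2$, there is a problem satisfying Assumptions~\ref{a:pred}--\ref{a:noise}, with a constant minimizer $\theta^\star$, on which the iterates \eqref{eq:F} satisfy
\[
\norm{\theta_t-\theta^\star}^2\ge D^2/\kappa\qquad\text{for all }t\ge1\text{ and all noise realizations.}
\]
\end{theorem}

The hard problem is quadratic and has bounded symmetric noise. Its Hessian depends on the past, as Assumption~\ref{a:pred} permits. The preconditioner is constant along the trajectory, so longer memory cannot help. It turns the mean gradient through an angle of order at least $\kappa^{-1/2}$, which suffices to confine the iterates to a half-ball that misses $\theta^\star$.

Let $\mathfrak R^{\mathrm F}_{T,\delta}$ be the infimum over $\alpha>0$ of the radius of \eqref{eq:F}, with $\theta_1,\beta_1,\beta_2,\eps$ given. Define
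\[
\mathfrak b:=\frac{(1-\beta_2)^2\sigma^6}{\mu^2\eps^2},\qquad
\eps_T^\star:=\ec+\frac{(1-\beta_2)\sigma^3}{\mu\sqrt{r_T^\star}},\qquad
\alpha_\star:=\Big(\frac{\DT}{\mu\sigma^2T}\Big)^{1/3},\qquad C_1:=\frac{2C_0}{1-\bar\beta_1}.
\]

\begin{theorem}[Minimax optimality and the smallest ridge]\label{thm:minimax}
Assume \eqref{eq:regime} and $\delta<1/2$, and fix $k\ge1$. There is $r_0=r_0(\Theta,\mu,L,\sigma)>0$ such that the following hold for all large $T$, uniformly in $\theta_1$, $\beta_1\le\bar\beta_1$, $\beta_2$ and $\eps$.
\begin{enumerate}[label=(\roman*)]
\item If $\eps\ge C_1\ec$, the stepsize $\alpha_\star$ gives $\mathfrak R^{\mathrm F}_{T,\delta}\lesssim r_T^\star+\mathfrak b$. In particular, $\mathfrak R^{\mathrm F}_{T,\delta}\asymp r_T^\star$ whenever $\eps\ge C_1\eps_T^\star$.
\item If $\eps\ge c_0\ec$, then $\mathfrak R^{\mathrm F}_{T,\delta}\gtrsim\min\{r_0,\,r_T^\star+\mathfrak b\}$.
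\item If $\Theta$ is a Frobenius ball, $m,n\ge3$ and $\kappa\ge128$, then $\mathfrak R^{\mathrm F}_{T,\delta}\le k\,r_T^\star$ implies $\eps\gtrsim k^{-1/2}\eps_T^\star$.
\end{enumerate}
\end{theorem}

For example, $\eps=C_1\ec$ and $\beta_2=1-T^{-1/2}$ are minimax optimal, with constants free of the problem parameters and the dimension. The endpoint regimes $\DT\asymp T^{-1/2}$ and $\DT\asymp T$ of \cite{SMW} are covered too. There, Theorem~\ref{thm:track} with $\alpha=\min\{\alpha_\star,(1-\beta_1)/(64L)\}$ gives the rate $r_T^\star$ for the same $\eps$ and $\beta_2$, with problem-dependent constants as in that paper.

\section{Metric projection and arbitrary ridge}

Theorem~\ref{thm:trap} excludes small ridges for \eqref{eq:F}. We now keep the moments and the search direction, and project in the norm of the preconditioner:
\begin{equation}\label{eq:M}
\theta_{t+1}=\Pi_\Theta^{M_t}\big(\theta_t-\eta M_t^{-1}\nu_t\big).
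\end{equation}
The updates \eqref{eq:F} and \eqref{eq:M} agree whenever the unprojected point is feasible. Otherwise \eqref{eq:M} requires minimizing a convex quadratic over $\Theta$. Define
\[
v_\eps:=\eps+\sigma^2+L^2D^2,\qquad w_\eps:=\sqrt{(\eps+\sigma^2/m)(\eps+\sigma^2/n)},\qquad \Lambda_\eps:=(v_\eps/w_\eps)^{1/3}.
\]
Since $\eps+\sigma^2/\sqrt{mn}\le w_\eps\le v_\eps$, we have
\begin{equation}\label{eq:Lambda}
1\le\Lambda_\eps\le(mn)^{1/6}\big(1+L^2D^2/\sigma^2\big)^{1/3}\qquad\text{for all }\eps>0 .
\end{equation}

\begin{theorem}[High-probability tracking for every ridge]\label{thm:metric}
Let $\delta\in(0,1)$, $\beta_1\le\min\{\bar\beta_1,\beta_2\}$ and $(1-\beta_2)\log(eT)<1$. For all $\eps,\eta>0$ and $P\in\mathcal M_T$, with probability at least $1-\delta$, the iterates \eqref{eq:M} satisfy
\begin{align*}
\mathcal E_T\lesssim{}&\frac{v_\eps\DT}{\mu^2\eta^2T}+\frac{\eta\sigma^2}{\mu\sqrt{w_\eps}}
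+\frac{\sqrt{v_\eps}}{\mu\eta}\Big[dD^2\Big(1-\beta_2+\frac{\log(eT)}T\Big)+\frac{\DT}T\Big]
+\frac{\eta^2L^3D^2}{\mu w_\eps}+\frac{(LD+\sigma)^2}{\mu^2T}.
\end{align*}
\end{theorem}

Every term stays bounded as $\eps\to0$, and no lower bound on the second-moment matrices is assumed. Let $\mathfrak R^{\mathrm M}_{T,\delta}$ be the infimum over $\eta>0$ of the radius of \eqref{eq:M}.

\begin{theorem}[The price of a small ridge]\label{thm:price}
Assume \eqref{eq:regime} and $\delta<1/2$. The following hold for all large $T$, uniformly in $\eps>0$ and $\beta_1\le\bar\beta_1$.
\begin{enumerate}[label=(\roman*)]
\item If $T^{-1/2}\log^{3/2}T=o(\DT)$ and $\beta_2=1-1/T$, the stepsize $\eta=\Lambda_\eps\sqrt{w_\eps}\,\alpha_\star$ gives
$\mathfrak R^{\mathrm M}_{T,\delta}\lesssim\Lambda_\eps r_T^\star$.
\item If $m=n$, $\Theta$ is a Frobenius ball centered at $\theta_1$, and $LD\le\sigma/3$, then
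$\mathfrak R^{\mathrm M}_{T,\delta}\ge c'\Lambda_\eps r_T^\star$ for every $\beta_2$. Here $c'>0$ depends only on $\mu,\sigma,D,\bar\beta_1$, and not on $n$ or $\eps$.
\end{enumerate}
\end{theorem}

Thus \eqref{eq:M} has the optimal dependence on $T$ and $\DT$ however small the ridge is. The factor $\Lambda_\eps$ appears because one stepsize must serve two kinds of gradients. Rank-one gradients shorten the effective step and slow the tracking, while full-rank gradients lengthen it and admit more noise.

\section{Conclusion}

Matrix--Shampoo does not need a diverging ridge to be minimax optimal. With the Frobenius projection, a ridge of order $\sqrt\kappa\,\sigma^2+L^2D^2$ suffices and in general cannot be reduced. With the metric projection, every ridge gives the minimax rate up to the bounded factor $\Lambda_\eps$. We have not determined the critical ridge for each individual domain or for $\kappa$ near one. We also do not know whether the term $L^2D^2$ in $\Lambda_\eps$ is sharp.

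\appendix
\section{Appendix}

Unmarked sums run over $1\le t\le T$. We write
\[
A:=\frac1{1-\beta_1},\qquad \gamma:=1-\beta_2,\qquad \Gamma:=LD+\sigma,\qquad K_1:=K_{\beta_1},\qquad K_2:=K_{\beta_2}.
\]
The weights of $K_1$ and $K_2$ are $w_{t,s}$ and $q_{t,s}$, and $\gamma_t:=q_{t,t}$. Further, set
\begin{gather*}
e_t:=\theta_t-\theta_t^\star,\qquad \tilde e_{t+1}:=\theta_{t+1}-\theta_t^\star,\qquad \Delta_t:=\norm{\theta_{t+1}^\star-\theta_t^\star},\qquad h_t:=\nabla F_t(\theta_t),\\
z:=K_1\xi,\qquad U:=K_2\norm g^2,\qquad \sE:=\sum\norm{e_t}^2,\qquad \sS:=\sum\ip{e_t}{h_t}.
\end{gather*}
Our upper bounds use the objectives only through
\begin{equation}\label{eq:sector}
\mu\norm{e_t}^2\le\ip{e_t}{h_t},\qquad \norm{h_t}^2\le L\ip{e_t}{h_t},\qquad \norm{h_t}\le LD .
\end{equation}
If $F_t$ is $C^2$, these follow from $h_t=\bar He_t$, where the averaged Hessian $\bar H$ is symmetric with spectrum in $[\mu,L]$. The general case follows by mollification in the interior of $\Theta$ and continuity. For a mean field that is not a gradient but vanishes at $\theta_t^\star$, \eqref{eq:sector} holds with $L^2/\mu$ in place of $L$.

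We repeatedly use Markov's inequality in the form $\Pp(Y>e\norm Y_{L^\ell})\le e^{-\ell}=\delta/8$. To prove that a radius is at least $q$ when $\delta<1/2$, it suffices to find a problem with $\Pp(\mathcal E_T\ge q)\ge1/2$.

\subsection{Proof of Theorem~\ref{thm:track}}

The last assertion of the first lemma is a case of Cartlidge's weighted Hardy inequality; see \cite{Gao}.

\begin{lemma}[Bias-corrected averages]\label{lem:ema}
Let $k_t(\rho):=\sum_{j=1}^{t-1}\rho^j$ and $y=K_\rho x$. The weights of $K_\rho$ are $\rho^{t-s}/(1+k_t(\rho))$, and
\begin{equation}\label{eq:ema}
x_t=y_t+k_t(\rho)(y_t-y_{t-1}),\qquad 1-\rho\le\frac1{1+k_t(\rho)}\le1-\rho+\frac1t .
\end{equation}
For $p>1$, $\norm{K_\rho x}_{\ell_p}\le\frac p{p-1}\norm x_{\ell_p}$.
\end{lemma}

\begin{proof}
Write $k_t=k_t(\rho)$. The definition gives $(1+k_t)y_t=x_t+k_ty_{t-1}$. Also $(1+k_t)^{-1}-(1-\rho)=\rho^t/(1+k_t)\in[0,1/t]$. For the norm bound we may assume $x\ge0$. Convexity and Abel summation give
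\[
p\sum k_ty_t^{p-1}(y_t-y_{t-1})\ge\sum k_t(y_t^p-y_{t-1}^p)=k_Ty_T^p-\sum_{t<T}\rho^ty_t^p\ge-\sum y_t^p .
\]
Hence $\sum x_ty_t^{p-1}\ge(1-1/p)\sum y_t^p$, and H\"older's inequality finishes the proof.
\end{proof}

The next two lemmas follow the appendix of \cite{SMW}.

\begin{lemma}[Noise estimates]\label{lem:noise}
Let $u,a>0$ be deterministic.
\begin{enumerate}[label=(\roman*)]
\item For deterministic $c_t\in[0,1]$, $\Pp\{\sum c_t\norm{\xi_t}^2>\sigma^2(\sum c_t+u)\}\le e^{-u}$. Also $\norm{\xi_t}_{L^p}\le C\sigma\sqrt p$ for $p\ge1$.
\item For predictable $y_t$, with probability at least $1-2e^{-u}$, $|\sum\ip{y_t}{\xi_t}|\le a\sum\norm{y_t}^2+C\sigma^2u/a$.
\item With probability at least $1-3e^{-\ell}$, $\mathsf Z:=\sum\norm{z_t}^2\le C\sigma^2(T/A+A^2\ell)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Jensen's inequality gives $\E[\exp(c_t\norm{\xi_t}^2/\sigma^2)\mid\F_{t-1}]\le2^{c_t}$. Iterate and apply Markov's inequality. The moment bound follows by integrating the tail of a single term.

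(ii) By \cite[Proposition~2.5.2]{Ver}, a centered variable with $\E e^{Y^2/s^2}\le2$ satisfies $\E e^{\lambda Y}\le e^{C\lambda^2s^2}$. Applied conditionally, this shows that $\exp(\lambda\sum\ip{y_t}{\xi_t}-C\lambda^2\sigma^2\sum\norm{y_t}^2)$ has mean at most one. Take $\lambda=\pm a/(C\sigma^2)$.

(iii) With $b_t=w_{t,t}$ we have $z_t=(1-b_t)z_{t-1}+b_t\xi_t$. By \eqref{eq:ema}, $1-b_t\le\beta_1$ and $\sum b_t^2\le2T/A^2+4$. Squaring and summing gives
\[
\mathsf Z/A\le\sum b_t^2\norm{\xi_t}^2+\sum\ip{2b_t(1-b_t)z_{t-1}}{\xi_t}.
\]
Apply (i) to the first sum and (ii), with $a=1/(2A)$, to the second.
\end{proof}

\begin{lemma}[Momentum pairing]\label{lem:sbp}
Let $d_t:=k_t(\beta_1)\le A-1$. For any vectors $y_t$ with $\norm{y_t}\le D$,
\[
\Big|\sum\ip{y_t}{g_t}-\sum\ip{y_t}{\nu_t}+\sum_{t<T}d_{t+1}\ip{y_{t+1}-y_t}{\nu_t}\Big|\le D\mathsf B,\qquad
\mathsf B:=d_T\norm{\nu_T}+\sum_{t<T}\beta_1^t\norm{\nu_t}.
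\]
With probability at least $1-e^{-\ell}$, $D\mathsf B\le CA\sqrt\ell\,\Gamma^2/\mu$.
\end{lemma}

\begin{proof}
Sum $\ip{y_t}{g_t-\nu_t}=d_t\ip{y_t}{\nu_t-\nu_{t-1}}$ by parts, using $d_1=0$ and $d_{t+1}-d_t=\beta_1^t$. Minkowski's inequality gives $\norm{\nu_t}_{L^\ell}\le C\Gamma\sqrt\ell$, hence $\norm{\mathsf B}_{L^\ell}\le CA\Gamma\sqrt\ell$. Finally, $D\le\Gamma/\mu$.
\end{proof}

\begin{lemma}[Stability of the preconditioner]\label{lem:Q}
For $X,Y\succeq0$ let $Q(X,Y):=(I+Y/\eps)^{-1/4}\otimes(I+X/\eps)^{-1/4}$. Then $0\prec Q(X,Y)\preceq I$, and for $X',Y'\succeq0$,
\[
\norm{Q(X,Y)-Q(X',Y')}_{\mathrm{op}}\le\frac{\norm{X-X'}_{\mathrm{op}}+\norm{Y-Y'}_{\mathrm{op}}}{4\eps}.
\]
In particular, with $Q_0=I$,
\[
\norm{I-Q_t}_{\mathrm{op}}\le\frac{U_t}{2\eps},\qquad
\norm{Q_t-Q_{t-1}}_{\mathrm{op}}\le\frac{\gamma_t(\norm{g_t}^2+U_{t-1})}{2\eps}.
\]
\end{lemma}

\begin{proof}
We have $N^{-1/4}=c_*\int_0^\infty u^{-1/4}(N+uI)^{-1}du$ for $N\succ0$, with a constant $c_*$. Differentiating the scalar identity at $1$ gives $c_*\int_0^\infty u^{-1/4}(1+u)^{-2}du=1/4$. By the resolvent identity, $N\mapsto N^{-1/4}$ is therefore $\frac14$-Lipschitz in operator norm on $\{N\succeq I\}$. Change one Kronecker factor at a time. For the last bound, use $L_t-L_{t-1}=\gamma_t(\sG_t\sG_t^{\mathsf T}-(L_{t-1}-\eps I))$ and the same identity for $R_t$.
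\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:track}]
\emph{Step 1: a pathwise inequality.}
Put $y_t=Q_te_t$ and $\sN=\sum\norm{\nu_t}^2$. Nonexpansiveness of the projection gives
\[
2\alpha\ip{y_t}{\nu_t}\le\norm{e_t}^2-\norm{\tilde e_{t+1}}^2+\alpha^2\norm{\nu_t}^2 .
\]
Since $\norm{e_{t+1}}^2-\norm{\tilde e_{t+1}}^2\le2\Delta_t\norm{e_{t+1}}$, summing yields
\[
\sum\ip{y_t}{\nu_t}\le\frac{\norm{e_1}^2}{2\alpha}+\frac{\sqrt{\DT\sE}}\alpha+\frac\alpha2\sN .
\]
Moreover,
\begin{align*}
\norm{y_{t+1}-y_t}&\le\norm{Q_{t+1}-Q_t}_{\mathrm{op}}\norm{e_{t+1}}+\alpha\norm{\nu_t}+\Delta_t,\\
\ip{y_t}{g_t}&=\ip{e_t}{h_t}-\ip{e_t}{(I-Q_t)h_t}+\ip{Q_{t-1}e_t}{\xi_t}+\ip{(Q_t-Q_{t-1})e_t}{\xi_t}.
\end{align*}
Insert these in Lemma~\ref{lem:sbp}, and use Lemma~\ref{lem:Q} and $\Delta_t\norm{\nu_t}\le\Delta_t^2/(2\alpha)+\alpha\norm{\nu_t}^2/2$. The result is
\begin{equation}\label{eq:master}
\sS\le\frac{\norm{e_1}^2+A\DT}{2\alpha}+\frac{\sqrt{\DT\sE}}\alpha+2A\alpha\sN+D\mathsf B-\sum\ip{Q_{t-1}e_t}{\xi_t}+\mathsf P_1+\mathsf P_2,
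\end{equation}
where
\[
\mathsf P_1:=\frac1{2\eps}\sum\norm{e_t}\norm{h_t}U_t,\qquad
\mathsf P_2:=\frac A{2\eps}\sum\gamma_t\norm{e_t}\big(\norm{g_t}^2+U_{t-1}\big)\big(\norm{\xi_t}+\norm{\nu_{t-1}}\big).
\]

\medskip\noindent\emph{Step 2: distortion of the mean gradient.}
Define $\omega_t\ge0$ by $\gamma_t\omega_t^2=[(K_2\norm\xi^2)_t-\sigma^2]_+$. Lemma~\ref{lem:noise}(i), with weights $q_{t,s}/\gamma_t\le1$, gives $\Pp(\omega_t^2>\sigma^2u)\le e^{-u}$. Also
\[
U_t\le2(K_2\norm h^2)_t+2\sigma^2+2\gamma_t\omega_t^2 .
\]
By \eqref{eq:sector}, $\sum\norm{e_t}\norm{h_t}\le\sqrt\kappa\,\sS$ and $D\sum\norm{h_t}^3\le L^2D^2\sS$. H\"older's inequality and Lemma~\ref{lem:ema} with $p=3/2$ give $\sum\norm{h_t}(K_2\norm h^2)_t\le3\sum\norm{h_t}^3$. Therefore
\begin{equation}\label{eq:P1}
\mathsf P_1\le\frac{3\ec}\eps\,\sS+\frac1\eps\sum\gamma_t\norm{e_t}\norm{h_t}\omega_t^2 .
\end{equation}

\medskip\noindent\emph{Step 3: the terms carrying $\gamma_t$.}
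Separate signal and noise by setting
\begin{align*}
H_t&:=\norm{h_t}+(K_1\norm h)_{t-1}+(K_2\norm h^2)_{t-1}^{1/2},\\
N_t&:=\norm{\xi_t}+(K_1\norm\xi)_{t-1}+(K_2\norm\xi^2)_{t-1}^{1/2}+\omega_t .
\end{align*}
Then $H_t\le3LD$. Lemma~\ref{lem:ema} with $p=3$ and $p=3/2$ gives $D\sum H_t^3\le CL^2D^2\sS$. Minkowski's inequality gives $\norm{N_t}_{L^p}\le C\sigma\sqrt p$ for $p\ge2$.

Both $\mathsf P_2$ and the last term of \eqref{eq:P1} are at most $CA\eps^{-1}\sum\gamma_t\norm{e_t}(H_t^3+N_t^3)$. Use $\gamma_t\le\gamma+1/t$, $A\gamma=\chi$ and Cauchy--Schwarz to obtain
\begin{equation}\label{eq:P}
\mathsf P_1+\mathsf P_2\le\frac{C(1+\chi)\ec}\eps\,\sS+\frac{CA}\eps\sqrt{\sE\,\mathsf Y},\qquad
\mathsf Y:=\sum\Big(\gamma N_t^3+\frac{H_t^3+N_t^3}t\Big)^2 .
\end{equation}
Here $\norm{\mathsf Y}_{L^\ell}\le C\ell^3(\gamma^2T\sigma^6+\Gamma^6)$. Since $\Gamma^2\le2\ec\le2\eps$, with probability at least $1-e^{-\ell}$,
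\begin{equation}\label{eq:Y}
\mathsf Y/\eps^2\le C\ell^3\big(\gamma^2T\sigma^6/\eps^2+\Gamma^2\big).
\end{equation}

\medskip\noindent\emph{Step 4: absorption.}
Work on the intersection of \eqref{eq:Y} with the events of Lemma~\ref{lem:sbp}, Lemma~\ref{lem:noise}(iii), and Lemma~\ref{lem:noise}(ii) for the predictable vectors $Q_{t-1}e_t$, with $a=\mu/8$ and $u=\ell$. It has probability at least $1-7\delta/8$.

Lemma~\ref{lem:ema} and \eqref{eq:sector} give $\sN\le8L\sS+2\mathsf Z$. As $A\alpha L\le1/64$,
\[
2A\alpha\sN\le\sS/4+C\alpha\sigma^2T+CA^2\sigma^2\ell/\mu,\qquad A\DT/\alpha\le\DT/(\mu\alpha^2).
\]
Since $\mu\sE\le\sS$, we also have
\[
\frac{\sqrt{\DT\sE}}\alpha\le\frac\sS8+\frac{2\DT}{\mu\alpha^2},\qquad
\Big|\sum\ip{Q_{t-1}e_t}{\xi_t}\Big|\le\frac\sS8+\frac{C\sigma^2\ell}\mu .
\]
For $C_0$ large, \eqref{eq:P} gives $\mathsf P_1+\mathsf P_2\le\sS/4+CA^2\mathsf Y/(\mu\eps^2)$. The multiples of $\sS$ on the right of \eqref{eq:master} add up to $3\sS/4$. Hence
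\[
\mu\sE\le\sS\le C\Big\{\frac{\norm{e_1}^2}\alpha+\frac{\DT}{\mu\alpha^2}+\alpha\sigma^2T+\frac{\chi^2T\sigma^6\ell^3}{\mu\eps^2}+\frac{A^2\Gamma^2\ell^3}\mu\Big\}.
\]
Divide by $\mu T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:trap}}

\begin{proof}
By translation, assume that the ball is centered at $0$, and let $R=D/2$. We first prescribe the observed gradients and then construct objectives that produce them.

\medskip\noindent\emph{Step 1: gradients with a constant preconditioner.}
Consider the orthonormal matrices
\[
B_1=\frac{E_{11}+E_{22}}{\sqrt2},\qquad B_2=E_{33},\qquad J=\frac{E_{12}-E_{21}}{\sqrt2}.
\]
Take $a\in\{0,\sigma/2\}$, $s\in[32/\kappa,1/4]$ and a unit vector $u=u_1B_1+u_2B_2$ with $u_1,u_2>0$. Put $b=LRs/4$, so that $8\mu R\le b\le LR/16$. With independent uniform signs $\zeta_t$, set
\[
\sG_t=-bu+a\zeta_tJ .
\]
The upper left $2\times2$ block of $\sG_t$ is a multiple of a rotation. Hence both $\sG_t\sG_t^{\mathsf T}$ and $\sG_t^{\mathsf T}\sG_t$ have the form $\operatorname{diag}(\lambda_1,\lambda_1,\lambda_2,0,\dots,0)$, where
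\[
\lambda_1=(b^2u_1^2+a^2)/2,\qquad\lambda_2=b^2u_2^2 .
\]
For every $\beta_2$, $Q_t$ is thus a constant operator $Q$. It multiplies $B_1$ and $J$ by $(1+\lambda_1/\eps)^{-1/2}$, and $B_2$ by $(1+\lambda_2/\eps)^{-1/2}$. Let $p=Qu/\norm{Qu}$, and let $\phi\in[0,\pi/2)$ be the angle between $u$ and $p$.

\medskip\noindent\emph{Step 2: a large enough angle.}
We choose $a,s,u$ so that
\begin{equation}\label{eq:angle}
1-\cos\phi\ge s .
\end{equation}
Suppose first that $\eps\le(LR/16)^2/1152$. Take $a=0$, $s=1/4$ and $u_1=1/24$. Then $\lambda_1=b^2/1152\ge\eps$, so
\[
u_1/\sqrt{\eps+\lambda_1}\ge1/b\ge u_2/\sqrt{\eps+\lambda_2}.
\]
Thus $\ip p{B_2}\le1/\sqrt2$, and $\cos\phi\le1/24+1/\sqrt2<3/4$.

Now suppose that $\eps>(LR/16)^2/1152$. For small $c_0$ we have $c_0L^2D^2\le\eps/2$, so the hypothesis $\eps\le c_0\ec$ gives $\eps\le2c_0\sqrt\kappa\,\sigma^2$. Take $a=\sigma/2$, $s=32/\kappa$ and $u_2=1/24$. Then $\lambda_2\le2\eps$ and $\lambda_1-\lambda_2\ge\sigma^2/8$, whence
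\[
x:=\frac{\lambda_1-\lambda_2}{\eps+\lambda_2}\ge\frac{\sigma^2}{24\eps}\ge\frac1{48c_0\sqrt\kappa}.
\]
The angle is $\phi=\arctan(\sqrt{1+x}\,u_2/u_1)-\arctan(u_2/u_1)$. This is a fixed concave increasing function of $x$, which vanishes at $0$ and has limit greater than $1$. So $\phi\ge\min\{1,cx\}\ge\sqrt{128/\kappa}$ if $c_0$ is small enough. Since $1-\cos y\ge y^2/4$ on $[0,1]$, \eqref{eq:angle} follows.

\medskip\noindent\emph{Step 3: an invariant half-ball.}
Write $u=\cos\phi\,p+\sin\phi\,p^\perp$, where $p^\perp\in\operatorname{span}\{B_1,B_2\}$ is a unit vector orthogonal to $p$. Replacing $(u,p,p^\perp)$ by their negatives changes neither $Q$ nor $\phi$. We may therefore assume that $\theta_1$ lies in
\[
\mathcal H:=\{\theta\in\Theta:\ip{p^\perp}\theta\le0\}.
\]
For every $\beta_1$, $\nu_t=-bu+a(K_1\zeta)_tJ$. So $Q\nu_t$ lies in $\operatorname{span}\{p,J\}$ and is orthogonal to $p^\perp$. Projection onto the ball multiplies a point by a positive scalar. Hence $\theta_t\in\mathcal H$ for all $t$, whatever the stepsize.

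\medskip\noindent\emph{Step 4: admissible objectives.}
Let $R'=R(1-s/2)$ and $\theta^\star=R'u\in\operatorname{int}\Theta$. Fix $\theta\in\mathcal H$, and put $e=\theta-\theta^\star$ and $\tau=-\ip ue$. By \eqref{eq:angle}, $\ip u\theta\le R\cos\phi\le R(1-s)$. Consequently
\[
\tau\ge Rs/2,\qquad \norm e^2=\norm\theta^2-R'^2+2R'\tau\le R^2s+2R\tau\le4R\tau .
\]
Let $h=-bu$. From $8\mu R\le b\le L\tau/2$ we get
\[
\norm h^2+\mu L\norm e^2\le Lb\tau\le(L+\mu)\ip he,
\qquad\text{and so}\qquad
\Big\|h-\frac{L+\mu}2e\Big\|\le\frac{L-\mu}2\norm e .
\]
A nonnegative multiple of a Householder reflection, or of the identity, maps $e$ to $h-\frac{L+\mu}2e$. It is symmetric and has norm at most $(L-\mu)/2$. Adding $\frac{L+\mu}2I$ gives a symmetric matrix $H(\theta)$ with spectrum in $[\mu,L]$ and $H(\theta)(\theta-\theta^\star)=-bu$.

Take $X_t=(H(\theta_t),a\zeta_tJ)$ and
\[
g(\theta,(H,\xi))=\tfrac12\ip{\theta-\theta^\star}{H(\theta-\theta^\star)}+\ip\xi\theta .
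\]
The iterate $\theta_t$ is a function of $\zeta_1,\dots,\zeta_{t-1}$, and $e^{1/4}<2$. So Assumptions~\ref{a:pred}--\ref{a:noise} hold, the minimizer is always $\theta^\star$, and the observed gradients are those of Step~1. Finally, $\theta_t\in\mathcal H$ gives
\[
\norm{\theta_t-\theta^\star}^2\ge\ip{p^\perp}{\theta^\star}^2=R'^2\sin^2\phi\ge R^2s/4\ge D^2/\kappa.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

\begin{proof}
\textbf{Part (i).}
We have $C_0(1+\chi)\le C_1$. By \eqref{eq:regime}, $\alpha_\star=\mu r_T^\star/\sigma^2\to0$ and $T(r_T^\star)^2\to\infty$. So Theorem~\ref{thm:track} applies for large $T$. The drift and noise terms of \eqref{eq:track} both equal $r_T^\star$, the memory bias is $\lesssim\mathfrak b$, and the other two terms are $o(r_T^\star)$. If $\eps\ge\eps_T^\star$, then $\mathfrak b\le r_T^\star$, and \eqref{eq:smw} supplies the matching lower bound.

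\medskip\noindent\textbf{Part (ii).}
Fix any $\alpha>0$, and let $\Theta$ contain a ball of radius $2R$. Choose $\theta^\star$ at distance $R$ from its center with $\norm{\theta_1-\theta^\star}\ge R$. Then $\theta^\star$ is at distance at least $R$ from $\partial\Theta$. Take $F_t=\frac\mu2\norm{\cdot-\theta^\star}^2$ and $\xi_t=\zeta_tE_{11}$. The $\zeta_t$ are independent, equal to $2a$ with probability $1/3$ and to $-a$ otherwise, where $a=\sigma/3$. This problem belongs to $\mathcal M_T$, and $\norm{g_t}\le\Gamma$. The ridge condition gives $\sigma\Gamma\le2\ec\le C\eps$.

\medskip\noindent\emph{Step 1: the direction produced by the noise alone.}
Let $Q_t^0$ be the preconditioner computed from $\xi$ in place of $g$. With $V=K_2\zeta^2$ and $\varphi(v)=(1+v/\eps)^{-1/2}$,
\[
\sum Q_t^0z_t=\Sigma\,E_{11},\qquad \Sigma:=\sum\varphi(V_t)(K_1\zeta)_t .
\]
On $[0,4a^2]$ we have $c/\eps\le-\varphi'\le1/(2\eps)$. For $s\le t$, put $V'=V_t-q_{t,s}\zeta_s^2$, which is independent of $\zeta_s$. Then
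\[
\E[\zeta_s\varphi(V_t)]=\frac{2a}3\,\E\big[\varphi(V'+4a^2q_{t,s})-\varphi(V'+a^2q_{t,s})\big]\le-\frac{c\,\sigma^3q_{t,s}}\eps .
\]
Keeping only $s=t$, and using $w_{t,t}q_{t,t}\ge\gamma/A$, gives $-\E\Sigma\gtrsim T\mu\sqrt{\mathfrak b}$.

Changing $\zeta_s$ changes $\Sigma$ by at most $C\sigma\sum_{t\ge s}(w_{t,s}+q_{t,s})$. The transposes of $K_1$ and $K_2$ have $\ell_2$ norm at most $2$, so the squares of these bounds sum to at most $C\sigma^2T$. The Efron--Stein and Chebyshev inequalities show that, with probability at least $1/2$,
\begin{equation}\label{eq:Sigma}
T\mu\sqrt{\mathfrak b}\lesssim|\Sigma|+\sigma\sqrt T .
\end{equation}

\medskip\noindent\emph{Step 2: comparison with the iterates.}
Each second-moment increment computed from $g_t$ differs from the one computed from $\xi_t$ by at most $2\Gamma\norm{h_t}$ in operator norm. Since $\norm{z_t}\le\sigma$, Lemma~\ref{lem:Q} gives
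\[
\norm{Q_t\nu_t-Q_t^0z_t}\le(K_1\norm h)_t+\frac{\sigma\Gamma}\eps(K_2\norm h)_t .
\]
By Lemma~\ref{lem:ema} and $h_t=\mu e_t$, these differences sum to at most $C\mu\sqrt{T\sE}$.

Write $\theta_{t+1}=\theta_t-\alpha Q_t\nu_t+p_t$. Then $\norm{p_t}\le\alpha\Gamma$, and $p_t\ne0$ forces $\norm{e_{t+1}}\ge R$. As also $\norm{e_1}\ge R$, at most $\sE/R^2$ of $p_1,\dots,p_T$ are nonzero. Summing the updates gives
\[
|\Sigma|\le D/\alpha+\Gamma\sE/R^2+C\mu\sqrt{T\sE}.
\]
Each step has length at most $\alpha\Gamma$, so $\sE\ge\frac{R^2}4\min\{T,R/(2\alpha\Gamma)\}$. Set
\[
r_0:=\min\big\{R^2/5,\ (\mu R^3/(D\Gamma))^2\big\}.
\]
If $\mathcal E_T\le r_0$, then $1/\alpha\le8\Gamma\sE/R^3$ and $D\Gamma\sE/R^3\le\mu\sqrt{T\sE}$. Hence $|\Sigma|\le C\mu\sqrt{T\sE}$.

\medskip\noindent\emph{Step 3: conclusion.}
By \eqref{eq:Sigma}, with probability at least $1/2$, either $\mathcal E_T>r_0$ or $\mathfrak b\lesssim\mathcal E_T+\sigma^2/(\mu^2T)$. Since $\alpha$ was arbitrary,
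\[
\min\{r_0,\mathfrak b\}\lesssim\mathfrak R^{\mathrm F}_{T,\delta}+\sigma^2/(\mu^2T).
\]
The last term is $o(r_T^\star)$, and \eqref{eq:smw} completes the proof of (ii).

\medskip\noindent\textbf{Part (iii).}
For large $T$, $k\,r_T^\star<D^2/\kappa$, so Theorem~\ref{thm:trap} forces $\eps>c_0\ec$. Since $r_T^\star\to0$, part (ii) then forces $\mathfrak b\lesssim k\,r_T^\star$. Adding these two lower bounds on $\eps$ proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:metric}}

We drop the subscripts on $v_\eps$, $w_\eps$ and $\Lambda_\eps$. The EMA recursion gives $L_t\succeq(1-\gamma_t)L_{t-1}$, and likewise for $R_t$. The fourth root is operator monotone. Hence, for $1\le s\le t$,
\begin{equation}\label{eq:mono}
M_t\succeq\pi_{t,s}^{1/2}M_s,\qquad
\pi_{t,s}:=\prod_{j=s+1}^t(1-\gamma_j)=\beta_2^{t-s}\frac{1-\beta_2^s}{1-\beta_2^t}\ge\frac{\beta_2^{t-s}}{t-s+1}.
\end{equation}

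\begin{lemma}[Preconditioned momentum energy]\label{lem:energy}
If $\beta_1\le\min\{\bar\beta_1,\beta_2\}$ and $\beta_2>0$, then pathwise
\[
\sN':=\sum\norm{\nu_t}^2_{M_t^{-1}}\lesssim\frac1{\sqrt w}\Big\{T\sigma^2+\Big(T\sum\norm{g_t}^4\Big)^{1/2}\Big\}.
\]
\end{lemma}

\begin{proof}
Jensen's inequality, $w_{t,s}\le\beta_1^{t-s}$ and \eqref{eq:mono} give
\[
\sN'\le\Big(\sum_{j\ge0}\beta_1^{j/2}\sqrt{j+1}\Big)\sum\norm{g_t}^2_{M_t^{-1}} .
\]
By Cauchy--Schwarz,
\[
\norm{g_t}^2_{M_t^{-1}}=\ip{L_t^{-1/4}\sG_t}{\sG_tR_t^{-1/4}}\le\big[\tr(L_t^{-1/2}\sG_t\sG_t^{\mathsf T})\,\tr(R_t^{-1/2}\sG_t^{\mathsf T}\sG_t)\big]^{1/2}.
\]
Let $k_t=k_t(\beta_2)$ and $f_t=\tr L_t^{1/2}-m\sqrt\eps\ge0$. By \eqref{eq:ema},
\[
\sG_t\sG_t^{\mathsf T}=(L_t-\eps I)+k_t(L_t-L_{t-1}).
\]
Concavity of $X\mapsto\tr X^{1/2}$ gives $\tr(X^{-1/2}(X-Y))\le2(\tr X^{1/2}-\tr Y^{1/2})$ for $X,Y\succ0$. As $k_t$ is nondecreasing and $k_1=0$,
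\[
\sum\tr(L_t^{-1/2}\sG_t\sG_t^{\mathsf T})\le2\sum f_t+2\sum k_t(f_t-f_{t-1})\le2\sum f_t+2k_Tf_T .
\]
Next, $\tr L_t=m\eps+U_t$, and $x\mapsto x/\sqrt{\eps+x/m}$ is increasing. Thus
\[
f_t\le m\big(\sqrt{\eps+U_t/m}-\sqrt\eps\big)\le\frac{U_t}{\sqrt{\eps+U_t/m}}\le\frac{\sigma^2+U_t}{\sqrt{\eps+\sigma^2/m}} .
\]
We have $k_T\le T$ and $k_TU_T\le\sum\norm{g_t}^2$. Lemma~\ref{lem:ema} gives $\sum U_t+\sum\norm{g_t}^2\le3(T\sum\norm{g_t}^4)^{1/2}$. Therefore
\[
\sum\tr(L_t^{-1/2}\sG_t\sG_t^{\mathsf T})\le\frac{4T\sigma^2+6(T\sum\norm{g_t}^4)^{1/2}}{\sqrt{\eps+\sigma^2/m}} .
\]
The same bound holds for the right factor with $n$ in place of $m$. Apply Cauchy--Schwarz in $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:metric}]
\emph{Step 1: the good event.}
Apply Lemma~\ref{lem:noise}(i) with weights $q_{t,s}/\gamma_t$ and $u=\ell+2\log t$, and take a union bound. Since $\gamma_t\log t\le2$, with probability at least $1-2e^{-\ell}$ we have $(K_2\norm\xi^2)_t\le(\ell+5)\sigma^2$ for all $t\le T$. On this event,
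\[
\bar M:=\max_{t\le T}\norm{M_t}_{\mathrm{op}}\le\max_{t\le T}\sqrt{\eps+U_t}\lesssim\sqrt v .
\]
With probability at least $1-e^{-\ell}$, $\sum\norm{\xi_t}^4\le CT\sigma^4\ell^2$. By \eqref{eq:sector}, $\sum\norm{h_t}^4\le L^3D^2\sS$. So Lemma~\ref{lem:energy} gives
\[
\sN'\lesssim w^{-1/2}\big(T\sigma^2+\sqrt{TL^3D^2\sS}\big).
\]
We also impose the event of Lemma~\ref{lem:sbp}, and that of Lemma~\ref{lem:noise}(ii) with $y_t=e_t$, $a=\mu/2$ and $u=\ell$. The latter gives $\sum\ip{e_t}{g_t}\ge\sS/2-C\sigma^2\ell/\mu$. The total failure probability is at most $6\delta/8$.

\medskip\noindent\emph{Step 2: telescoping in the moving metric.}
The projection is nonexpansive in $\norm\cdot_{M_t}$, so
\[
2\eta\ip{e_t}{\nu_t}\le\norm{e_t}^2_{M_t}-\norm{\tilde e_{t+1}}^2_{M_t}+\eta^2\norm{\nu_t}^2_{M_t^{-1}} .
\]
Also $\norm{e_{t+1}}_{M_t}^2-\norm{\tilde e_{t+1}}_{M_t}^2\le2\bar M\Delta_t\norm{e_{t+1}}$. With the convention $M_0=0$, summation gives
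\[
2\eta\sum\ip{e_t}{\nu_t}\le\sum\ip{e_t}{(M_t-M_{t-1})e_t}+2\bar M\sqrt{\DT\sE}+\eta^2\sN' .
\]
By \eqref{eq:mono}, $M_t-(1-\gamma_t)M_{t-1}$ is positive semidefinite, and it dominates $M_t-M_{t-1}$. The first sum on the right is thus at most
\[
D^2\sum\tr\big(M_t-(1-\gamma_t)M_{t-1}\big)\le dD^2\bar M\Big(1+\sum_{t\ge2}\gamma_t\Big)\le dD^2\bar M\big(\gamma T+\log(eT)\big).
\]

\medskip\noindent\emph{Step 3: momentum and absorption.}
Since $\norm{\theta_{t+1}-\theta_t}_{M_t}\le\eta\norm{\nu_t}_{M_t^{-1}}$,
\[
|\ip{e_{t+1}-e_t}{\nu_t}|\le2\eta\norm{\nu_t}^2_{M_t^{-1}}+\bar M\Delta_t^2/\eta .
\]
Lemma~\ref{lem:sbp} with $y_t=e_t$, together with Steps 1 and 2, now yields
\[
\sS\lesssim\frac{\sqrt v}\eta\Big[dD^2\big(\gamma T+\log(eT)\big)+\sqrt{\DT\sS/\mu}+\DT\Big]
+\frac\eta{\sqrt w}\Big[T\sigma^2+\sqrt{TL^3D^2\sS}\Big]+\frac{\Gamma^2}\mu .
\]
Absorb the two multiples of $\sqrt\sS$ by Young's inequality, and use $\mathcal E_T\le\sS/(\mu T)$.
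\end{proof}

\subsection{Proof of Theorem~\ref{thm:price}}

\begin{proof}
\textbf{Part (i).}
Theorem~\ref{thm:metric} applies for large $T$. The chosen stepsize satisfies $\eta/\sqrt w=\Lambda\alpha_\star$ and $\sqrt v/\eta=\Lambda^{1/2}/\alpha_\star$. The first two terms of the bound therefore both equal $\Lambda r_T^\star$. By \eqref{eq:Lambda}, the remaining terms are
\[
O\Big(\frac{\log T}{Tr_T^\star}+(r_T^\star)^2+\frac1T\Big)=o(r_T^\star),
\]
uniformly in $\eps$.

\medskip\noindent\textbf{Part (ii).}
Here hidden constants may depend on $\mu,\sigma,D,\bar\beta_1$. Center the ball at $\theta_1=0$, and put $R=D/2$ and $a=\sigma/3\ge\mu D$. Fix any $\eta>0$.

\medskip\noindent\emph{Step 1: two scalar problems.}
Let $V$ be $E_{11}$ or $I_n/\sqrt n$. Let $x_t^\star\in[-R/2,R/2]$ be deterministic, and take $F_t=\frac\mu2\norm{\cdot-x_t^\star V}^2$. If $\theta_t=x_tV$, draw $\zeta_t\in\{-a,a\}$ with conditional mean $\mu(x_t-x_t^\star)$, and choose the additive noise so that $\sG_t=\zeta_tV$. This noise is centered and has norm at most $2\sigma/3$, so Assumption~\ref{a:noise} holds.

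The metric $M_t$ is constant and has $V$ as an eigenvector. Deleting the component orthogonal to $V$ keeps a point in the ball and does not increase its $M_t$-distance to any point of $\R V$. So the iterates stay on this line. Identifying all vectors with their coordinates along $V$, we obtain
\[
x_{t+1}=\Pi_{[-R,R]}(x_t-\tau\nu_t)=:x_t-\tau\nu_t+p_t,\qquad |\nu_t|\le a,\quad |p_t|\le\tau a .
\]
Here $\tau=\tau_1:=\eta/\sqrt{\eps+a^2}$ for $V=E_{11}$, and $\tau=\tau_2:=\eta/\sqrt{\eps+a^2/n}$ for $V=I_n/\sqrt n$. Thus $\tau_2/\tau_1\asymp\Lambda^{3/2}$. The set $\mathcal I=\{t\le T:p_t\ne0\}$ satisfies $|\mathcal I|\le1+4\sE/R^2$.

Put $\omega=\sqrt{\DT/T}/R$ and $q=\Lambda\omega^{2/3}\asymp\Lambda r_T^\star$. By \eqref{eq:regime} and \eqref{eq:Lambda}, $q\to0$, $q^2T\to\infty$ and $\omega T\to\infty$, uniformly in $\eps$. We show that one of the two problems has $\mathcal E_T\gtrsim q$ with probability at least $1/2$.

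\medskip\noindent\emph{Step 2: the case $\tau_2\ge q$.}
Take $V=I_n/\sqrt n$ and $x_t^\star=0$. For $t\notin\mathcal I$ we have $2\tau x_t\nu_t=x_t^2-x_{t+1}^2+\tau^2\nu_t^2$. For $t\in\mathcal I$ we have $|x_{t+1}|=R$, so $2\tau x_t\nu_t\ge x_t^2-x_{t+1}^2-2\tau Ra$. In both cases $(x_{t+1}-x_t)\nu_t\le0$. Since $\mathsf B\le2Aa$, Lemma~\ref{lem:sbp} gives
\[
\sum x_t\zeta_t\ge\frac\tau2\sum_{t\notin\mathcal I}\nu_t^2-\frac{R^2}{2\tau}-Ra|\mathcal I|-2ADa .
\]
By Lemma~\ref{lem:noise}(ii), the left side is $\lesssim\sE+1$ with probability at least $1/2$.

If $|\mathcal I|>T/4$, then $\sE\gtrsim T$. Otherwise, at least $\lfloor T/2\rfloor-T/4$ disjoint pairs of consecutive times avoid $\mathcal I$. By \eqref{eq:ema}, $a=|\zeta_t|\le A(|\nu_t|+|\nu_{t-1}|)$, so $\sum_{t\notin\mathcal I}\nu_t^2\gtrsim T$. It follows that $qT\lesssim\sE+1+1/q$. As $q^2T\to\infty$, we conclude that $\mathcal E_T\gtrsim q$.

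\medskip\noindent\emph{Step 3: the case $\tau_2<q$.}
Take $V=E_{11}$, so that $\tau=\tau_1\lesssim q\Lambda^{-3/2}=\omega/\sqrt q$. Let $x_t^\star=\frac R2\sin(\omega t)$ and $y_t=\cos(\omega(t+\frac12))$. Then
\[
R\sin(\omega/2)\,y_t=x_{t+1}^\star-x_t^\star=-(e_{t+1}-e_t)-\tau\nu_t+p_t .
\]
The first equality shows that the path variation is at most $\DT/4$. Multiply by $y_t$ and sum, treating the differences of $e_t$ by parts. For large $T$, $\sum y_t^2\ge T/4$. Using $|y_{t+1}-y_t|\le\omega$, $\nu=\mu K_1e+z$ and Lemma~\ref{lem:ema}, we obtain
\[
\omega T\lesssim1+\omega\sqrt{T\sE}+\tau\Big(\sqrt{T\sE}+\Big|\sum y_tz_t\Big|+1+\sE\Big).
\]
Orthogonality of martingale differences gives $\E(\sum y_tz_t)^2\le\sigma^2\norm{K_1^{\mathsf T}y}_{\ell_2}^2\le4\sigma^2T$. Also $\sE\le D\sqrt{T\sE}$. Dividing by $\omega T$, we find that with probability at least $1/2$,
\[
1\lesssim\frac1{\omega T}+\frac1{\sqrt{qT}}+\sqrt{\frac{\mathcal E_T}q}.
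\]
The first two terms tend to zero, so $\mathcal E_T\gtrsim q$.
\end{proof}

\end{document}
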